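# RANDOM SEARCH AT THE OPTIMAL ASYMPTOTIC RATE FOR TAME PROBLEMS WITH $p$ REAL CONSTANTS

Claude

*Autonomous unpublished manuscript*

Fix a countable list of functions that generates an o-minimal structure, for instance the arithmetic operations with exp and log. We construct a random search that only compares function values and converges on every measurable problem in the unit cube. If the problem is defined from the listed functions with $p$ real constants, the search enters an optimality region of inradius $\rho$ within $p\log_2(1/\rho)+O(\sqrt{\log(1/\rho)})$ evaluations, almost surely and in expectation. It is told neither the defining formula nor $p$. The remainder depends on the problem, and only evaluations are counted. In dimension at least two, no method achieves a factor smaller than $p$ over this class.

---

Solis and Wets [1] proved that a descent search which never permanently neglects a set of positive volume converges to the essential infimum of any measurable function. Their theorem gives no rate, and they singled out the distribution of the number of steps as the quantity to be understood. Uniform sampling needs $1/v$ steps on average to find a region of volume $v$. The geometric rates known to us, reviewed after the main proof, rest on convexity or on some nondegeneracy of the minimum.

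We assume instead that the problem is given by some formula, unknown to the search. The objective may be discontinuous, its minima may be degenerate or nonisolated, and the infimum need not be attained. We show that each binary digit of accuracy costs asymptotically at most one evaluation per real constant in the formula. We then show that this is the best possible.

The problem is the following.

**P** *Let $S$ be a measurable subset of $Q=(0,1)^n$ with Lebesgue measure $v(S)>0$, and let $f:S\to R$ be measurable. Find points at which $f$ approaches its essential infimum $\alpha=\inf\{\beta : v[f<\beta]>0\}$.*

We put $f=+\infty$ outside $S$.

**Conceptual algorithm.**

*Step 0.* Start from a point $x^0\in S$, with $k=0$.

*Step 1.* Draw $\xi^k$ from a probability measure $\mu_k$, which may depend on the past.

*Step 2.* Let $x^{k+1}=\xi^k$ if $f(\xi^k)<f(x^k)$, and $x^{k+1}=x^k$ otherwise. Increase $k$ by one and go to Step 1.

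This is the scheme of [1], with the simplest update that obeys its descent condition (H1). One step is one evaluation. The global search theorem of [1] also assumes:

(H2) $\prod_k[1-\mu_k(A)]=0$ *whenever $A\subset S$ is a Borel set with $v(A)>0$.*

For $\beta>\alpha$ the *optimality region* is $R_\beta=\{x : f(x)<\beta\}$. The regions $R_{\epsilon,M}$ of [1] correspond to $\beta=\alpha+\epsilon$, or to $\beta=M$ when $\alpha=-\infty$. Let $\rho_\beta$ be the supremum of the radii of the balls contained in $R_\beta$, and put
$$\lambda_\beta=\log_2(1/\rho_\beta)\ge1,\qquad T_\beta=\min\{k : x^k\in R_\beta\}.$$

Now fix a countable list of real functions, the *primitives*. A set is *definable from* $\theta\in R^p$ if it is described by a finite formula built from $+,\times,<,=$, rational numbers, the primitives, the constants $\theta_1,\dots,\theta_p$, logical connectives and quantifiers over the reals. A function is definable if its graph is. When $p=0$ we say *constant-free*. There are only countably many constant-free sets.

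The list is *tame*, or o-minimal, if every subset of the line that is definable from some constants is a finite union of points and intervals [2]. The empty list is tame and gives the semialgebraic sets. The list consisting of exp is tame [3], and it remains so when countably many analytic functions restricted to compact cubes are added [4]. Formulas may then contain logarithms, real powers, case distinctions and partial minimization. Our hypothesis is:

(H4) *$S$ and $f$ are definable from some $\theta\in R^p$.*

The substitution $x_i=1/(1-u_i)-1/u_i$ carries a problem on $R^n$ to one on $Q$ with the same $p$. If some optimality region is bounded, it changes $\lambda_\beta$ by a bounded amount as $\beta\downarrow\alpha$.

**CONVERGENCE THEOREM (GLOBAL SEARCH, WITH RATE).** *Fix $n$ and a countable tame list of primitives. There is a choice of the $\mu_k$, depending on $f$ only through comparisons of evaluated points, with the following properties.*

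(i) *For every problem* P, *condition* (H2) *holds and $P[x^k\in R_\beta]\to1$ for all $\beta>\alpha$.*

(ii) *For every $p$ and every problem satisfying* (H4), *with probability 1,*
$$T_\beta\le p\lambda_\beta+C\sqrt{\lambda_\beta}+Z\qquad\text{for all }\beta>\alpha. \tag{1}$$
*Here $Z$ is a random variable with $P[Z>z]\le Ce^{-\kappa\sqrt z}$, and the constants $C,\kappa>0$ depend on the problem.*

(iii) *Statement* (ii) *also holds with $\log_2(2/v(R_\beta))$ in place of $\lambda_\beta$.*

The search tries explanations of the observed comparisons one after another. Each explanation has finitely many unknown numbers, which are measured by bisection, and uniform samples expose the wrong explanations. There are three points to prove. Bisection must reveal every constant that matters. A small error in the constants must displace the next trial point only proportionally, however singular the minimum. Finally, an explanation with more than $p$ unknowns must not cost more than one with $p$.

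**Tame sets.** We use the following facts. For (F1)–(F3) see [2, Chapters 3, 4, 6 and 7], and for (F4) see [5, §1]. By convention $R^0$ is a point of measure 1. We write $A_a=\{z:(a,z)\in A\}$, and $B(c,t)$ is an open Euclidean ball.

(F1) For every finite $l$, definable sets and functions have finite $C^l$ cell decompositions, definable from the same constants. A definable set is null exactly when its interior is empty, so that being null can be expressed in a formula. The boundary of a definable set is null. It is a $C^l$ hypersurface near each of its points, apart from a definable set of codimension at least 2.

(F2) A definable function of one variable has one-sided limits in $[-\infty,\infty]$. In a definable family of subsets of the line, the number of components is bounded.

(F3) From the nonempty members of a constant-free family of sets, points can be selected by a constant-free function.

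(F4) Call $b\in R^r$ *generic over* a tuple $a$ if it lies in no null set definable from $a$, and *generic* if this holds with $a$ empty. Let $F$ be a set of numbers, each definable from $\theta\in R^p$. For any tuple $a$, one can choose from $F$ a tuple $b$ of length at most $p$, generic over $a$, such that every member of $F$ is definable from $(a,b)$.

Since boundaries are null, a point generic over $a$ is interior to every set definable from $a$ that contains it.

All the information available to the search is contained in
$$W=\{(x,y)\in Q^2 : f(x)<f(y)\}.$$
For a measurable $A\subset Q^2$ and $0<t<1/2$, let $Y_t(A)$ be the set of $y\in Q$ for which $\{x:(x,y)\in A\}$ contains almost all of some ball of radius $t$. A *$t$-center* of $A$ is a point $c\in[t,1-t]^n$ such that $B(c,t)\cap Y_t(A)$ is null. By Fubini's theorem, sets that agree almost everywhere have the same $t$-centers.

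**LEMMA 1.** *The set $W$ has a $t$-center for every $0<t<1/2$. If $t<\rho_\beta$, then $Q\setminus Y_t(W)\subset R_\beta$.*

PROOF. If $Y_t(W)$ is empty, the center of $Q$ will do. Otherwise choose $y_i\in Y_t(W)$ with $f(y_i)$ nonincreasing, such that every $y\in Y_t(W)$ has $f(y)\ge f(y_i)$ for some $i$. Choose $c_i$ with $f<f(y_i)$ almost everywhere on $B(c_i,t)$, and let $c$ be a cluster point of the $c_i$.

For every $i$, the ball $B(c,t)$ is covered by the balls $B(c_{i'},t)$ with $i'\ge i$. Hence almost every $y\in B(c,t)$ satisfies $f(y)<f(y_i)$ for all $i$, and such a $y$ is not in $Y_t(W)$.

For the second statement, if $y\in Q\setminus R_\beta$, then $\{f<f(y)\}$ contains $R_\beta$, and so contains a ball of radius $t$. ∎

**LEMMA 2.** *Let $c:R^m\times(0,1/2)\to[0,1]^n$ be constant-free and let $a\in R^m$ be generic. There are a neighborhood of $a$ and a number $L$ such that $c(\cdot,t)$ is $L$-Lipschitz on that neighborhood for all sufficiently small $t$.*

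PROOF. The points with this property form a constant-free open set. It suffices to show that this set is dense, for its complement is then null.

By (F1), any nonempty open set contains a bounded open box $V$ such that $c$ is $C^1$ on $V\times(0,t_0)$ for some $t_0>0$. Restrict a component of $c(\cdot,t)$ to a segment of $V$ parallel to an axis. By (F2), its derivative changes sign a number of times that is bounded independently of $t$ and of the segment. Its values lie in $[0,1]$, so its variation is bounded too. Therefore
$$\sup_{0<t<t_0}\int_V\|\nabla_u c(u,t)\|\,du<\infty .$$

By (F2), the integrand has a limit as $t\downarrow0$ for each $u$. By Fatou's lemma this limit is finite almost everywhere. So for some integer $i>1/t_0$ the definable set
$$\{u\in V:\|\nabla_u c(u,t)\|\le i\ \text{ for all }0<t<1/i\}$$
has positive measure. It contains an open ball, and the points of that ball have the required property. ∎

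**The algorithm.** A *gauge* is a segment $z(s)=(1-s)z^0+sz^1$, $0\le s\le1$, in $Q^2\subset R^{2n}$, with rational endpoints and parallel to a coordinate axis. Along a gauge, one member of the pair $z(s)=(x,y)$ stays fixed. Once that point has been evaluated, testing whether $z(s)\in W$ takes one step.

A *model* consists of $m\ge0$ gauges $z_1,\dots,z_m$, a closed box $U\subset R^m$ with rational corners, a constant-free set $A\subset R^m\times Q^2$, a constant-free map $c:R^m\times(0,1/2)\to[0,1]^n$ and an integer $L\ge2$. We require that:

(M1) the section $(\partial A)_a$ is null for every $a\in U$;

(M2) $c(a,t)$ is a $t$-center of $A_a$ whenever $A_a$ has one;

(M3) $|c(a,t)-c(a',t)|\le L\|a-a'\|_\infty$ for $a,a'\in U$ and $0<t<1/L$.

These conditions do not involve the problem. The models form a countably infinite set, which we list once and for all.

The bisections are weighted by a probability measure $\pi_m$ on $R^m$. It is the law of
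$$g(u)+2^{-N^2}\zeta .$$
Here $g$ is drawn from the constant-free maps $[0,1]^r\to[0,1]^m$, $0\le r\le m$, each having positive probability. Given $g$, the variables $u,N,\zeta$ are independent, $u$ is uniform on $[0,1]^r$, $P[N=j]=2^{-j}$ for $j\ge1$, and $\zeta$ is uniform on $[-2,2]^m$. The measure $\pi_m$ has a density. Since $g$ may be the identity, every nondegenerate box in $[0,1]^m$ has positive mass.

We also use the theorem of Gilbert and Moore [6]. Suppose that an interval is cut into consecutive pieces with positive weights $q_l$ of sum 1. Then there is a binary search over the division points that reaches piece $l$ after at most $\log_2(1/q_l)+2$ left-or-right decisions.

SEARCH ALGORITHM.

*Step 0.* Take the first model in the list.

*Step 1.* Evaluate the fixed member of each of its gauges. Set $\Delta=[0,1]^m$ and $j=1$.

*Step 2.* For $i=1,\dots,m$ in turn, cut $\Delta$ along its $i$th side into closed slabs of thickness $2^{-j^2}$, weighted by $\pi_m(\,\cdot\mid\Delta)$. Run the Gilbert–Moore search, going right at a division point $s$ if $z_i(s)\in W$ and left otherwise. Replace $\Delta$ by the slab reached. Call the resulting cube $\Delta_j$.

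*Step 3.* Evaluate two independent uniform points of $Q$, forming a pair $z$. If no $a\in U\cap\Delta_j$ satisfies $1_A(a,z)=1_W(z)$, discard the model, take the next one and go to Step 1.

*Step 4.* Let $\hat a$ be the center of the box $U\cap\Delta_j$, and let $t_j=2L\,2^{-j^2}$. If $t_j<1/L$, evaluate a uniform point of $B(c(\hat a,t_j),t_j/2)$. Increase $j$ by one and go to Step 2.

The points evaluated, in order, are the $\xi^k$ of the conceptual algorithm. We call one pass through Steps 2–4 a *phase*.

Step 2 is deterministic. If it is repeated forever for a given model and problem, the cubes $\Delta_j$ shrink to a point $a$, the *reading* of the model. The model is *true* if $a\in U$ and $A_a=W$ almost everywhere, and *false* otherwise.

**Convergence.** In the next three lemmas we assume (H4).

**LEMMA 3.** *Some model is true.*

PROOF. Call a gauge *sharp* if there is $\tau\in(0,1)$ such that $z(s)\in W$ for $0<s<\tau$ and $z(s)\notin W$ for $\tau<s<1$. On a sharp gauge, the intervals produced in Step 2 always contain this threshold $\tau$.

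Every threshold is definable from $\theta$. By (F4) there are sharp gauges $z_1,\dots,z_m$ whose thresholds form a generic tuple $a$ from which all thresholds are definable. Again by (F4), there is $b\in R^r$, generic over $a$, such that $\theta$ is definable from $(a,b)$. Thus $W=A'_{(a,b)}$ for a constant-free set $A'\subset R^{m+r}\times Q^2$.

We show that $b$ can be replaced by a rational vector while changing $W$ only on a null set. Assume $r\ge1$, and put
$$X=A'_a\subset R^r\times Q^2 .$$
Let $\partial X$ be the boundary of $X$ relative to $R^r\times Q^2$. Let $\Gamma$ be the set of its points near which it is not a $C^{2n}$ hypersurface. Near any other boundary point, each side of the hypersurface is either contained in $X$ or disjoint from it. Let $\Sigma$ be the set of those points at which exactly one side lies in $X$. It is a $C^{2n}$ hypersurface, definable from $a$. Write its normal as $(\nu_b,\nu_z)\in R^r\times R^{2n}$.

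*We claim that $\nu_b=0$ at every point $(b,z)$ of $\Sigma$.* Suppose not. By Sard's theorem, the critical values of the projection $\Sigma\to R^r$ form a null set. This set is definable from $a$, so it does not contain $b$. Hence some component of $\nu_z$, say the $i$th, is nonzero at $(b,z)$.

In a small rational box about $(b,z)$, the boundary $\partial X$ is then a graph. It expresses the $i$th coordinate of $z$ as $\phi(b',u)$, where $u$ collects the other coordinates. The function $\phi$ is definable from $a$, and $\nabla_{b'}\phi\ne0$ if the box is small enough.

Fix a rational $u$ in this box. The corresponding segment across the box, suitably oriented, is a sharp gauge for $W=X_b$. Therefore $\phi(b,u)$ is definable from $a$. Then $\{b':\phi(b',u)=\phi(b,u)\}$ is a null set, definable from $a$, that contains $b$. This contradiction proves the claim.

The claim is a property of $b$ that is definable from $a$. It therefore holds for all $b'$ in a rational open box $V$ containing $b$.

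Consider the lines in $R^r\times R^{2n}$ parallel to one of the first $r$ axes. Almost every such line has three properties:

- It meets $\partial X$ in a finite set, because $\partial X$ is definable and null.
- It misses $\Gamma$, which has codimension at least 2.
- It misses $\Sigma\cap(V\times Q^2)$. Indeed, its direction is everywhere tangent to that hypersurface, so the projection of the hypersurface along this direction is null by Sard's theorem.

On the part of such a line that lies in $V\times Q^2$, the function $1_X$ is constant off a finite set. This holds for each of the $r$ axes. Consequently $1_X$ agrees almost everywhere on $V\times Q^2$ with a function of $z$ alone.

Let $V'$ be the set of $b'\in V$ such that, for almost all $b''\in V$, the sets $X_{b'}$ and $X_{b''}$ agree almost everywhere. It is definable from $a$ and has full measure in $V$. So it contains $b$, and it also contains a rational point $b^0$. It follows that $W=X_{b^0}$ almost everywhere.

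Put $A=\{(a',z):(a',b^0,z)\in A'\}$. This set is constant-free, and $A_a=W$ almost everywhere. By (F3), choose a constant-free $c$ satisfying (M2). The $a'$ for which $(\partial A)_{a'}$ is not null form a constant-free null set, so (M1) holds near the generic point $a$. Lemma 2 gives (M3) on a small rational box $U$ about $a$, for large $L$. The resulting model has reading $a$ and is true. ∎

The first true model in the list may have many more than $p$ gauges. The weights $\pi_m$ make this harmless.

**LEMMA 4.** *Any model, true or false, uses at most $pj^2+Cj$ steps in its first $j$ phases. The constant $C$ depends on the model and the problem.*

PROOF. Let $a$ be the reading. Suppose $0<a_i<1$. For large $j$, the $i$th side of $\Delta_j$ has a left endpoint whose test was positive and a right endpoint whose test was negative. Hence $a_i$ is one of the finitely many boundary points of $\{s:z_i(s)\in W\}$. In all cases, then, $a_i$ is definable from $\theta$.

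By (F4), $a=g(b)$, where $b$ is a generic tuple of $r\le p$ coordinates of $a$ and $g:[0,1]^r\to[0,1]^m$ is constant-free. Since $b$ is generic, it is interior to the cube and $g$ is $C^1$ near it. A uniform $u$ therefore satisfies $\|g(u)-a\|_\infty\le2^{-j^2}$ with probability at least $c_1 2^{-rj^2}$, where $c_1>0$ is independent of $j$.

For such $u$, the cube $\Delta_j$ lies inside $g(u)+2^{-j^2}[-2,2]^m$ and fills a fraction $4^{-m}$ of it. Keeping only this $g$ and the value $N=j$ in the definition of $\pi_m$, we obtain
$$\pi_m(\Delta_j)\ge c_2\,2^{-j}\,2^{-pj^2},\qquad c_2>0 .$$

The conditional probabilities of the successive slabs multiply to $\pi_m(\Delta_j)/\pi_m([0,1]^m)$. So the $mj$ Gilbert–Moore searches take together at most
$$\log_2\frac1{\pi_m(\Delta_j)}+2mj\le pj^2+(2m+1)j+\log_2(1/c_2)$$
steps. Steps 1, 3 and 4 add at most $m+3j$. ∎

**LEMMA 5.** *With probability 1, a true model is never discarded. The number of phases spent on a false model has a geometrically decreasing tail.*

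PROOF. The reading of a true model passes the test of Step 3 for almost every $z$.

Now let the model be false, with reading $a$. If $a\notin U$, then $U\cap\Delta_j$ is empty for some fixed $j$, because $U$ is closed. If $a\in U$, then by (M1) the set
$$E=(A_a\,\triangle\,W)\setminus(\partial A)_a$$
has positive measure. Let $E_j$ consist of the $z\in E$ for which $1_A(\cdot,z)$ is constant on $\Delta_j$. These sets increase to $E$, so some $E_{j_0}$ has measure $\delta>0$. In any phase $j\ge j_0$, a pair in $E_{j_0}$ causes the model to be discarded. Given the past, such a pair is drawn with probability $\delta$. ∎

PROOF OF THE THEOREM. For any problem, each phase is finite and contains two independent uniform samples. Infinitely many such samples are therefore drawn, which gives (H2). Almost surely one of them lies in $R_\beta$, and (i) follows.

Assume (H4). By Lemma 3 there is a first true model in the list, and its position is not random. Let $Z$ be the number of steps spent on the finitely many models before it. Lemmas 4 and 5 give $P[Z>z]\le Ce^{-\kappa\sqrt z}$. Almost surely the true model is then kept forever.

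Let $a$ be its reading. When $t_j<1/L$, condition (M3) gives $|c(\hat a,t_j)-c(a,t_j)|\le t_j/2$. The ball sampled in Step 4 thus lies in $B(c(a,t_j),t_j)$. By (M2) and Lemma 1, $c(a,t_j)$ is a $t_j$-center of $W$. So the sampled point is almost surely outside $Y_{t_j}(W)$, and it then belongs to every $R_\beta$ with $\rho_\beta>t_j$.

Each $R_\beta$ is definable and has positive measure, so $\rho_\beta>0$. Take the least $j$ with $j^2>\lambda_\beta+\log_2(2L^2)$. Then $t_j<\min(\rho_\beta,1/L)$ and $j\le\sqrt{\lambda_\beta}+C$. By Lemma 4, $T_\beta\le Z+pj^2+Cj$. This is (1), after enlarging $C$.

For (iii), fix $t>0$, let $G_0=R_\beta$, and put
$$G_i=\{x: x+[-t,t]e_i\subset G_{i-1}\},\qquad i=1,\dots,n,$$
where $e_i$ is the $i$th unit vector. By (F2), the lines parallel to the axes meet these sets in at most $N_0$ components, with $N_0$ independent of $\beta$ and $t$. Hence $v(G_n)\ge v(R_\beta)-2nN_0t$. A point of $G_n$ is the center of a ball of radius $t$ in $R_\beta$. Therefore $\rho_\beta\ge v(R_\beta)/(2nN_0)$, and (iii) follows from (ii). ∎

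We now compare the theorem with earlier work. General conditions of the type (H2) are reviewed by Noonan and Zhigljavsky [7]. They do not give a geometric rate. The pure adaptive search of Zabinsky and Smith [8] needs about $\ln(1/v(R_\beta))$ iterations, but each iteration is supplied with a uniform point of the current improving set. Part (iii) shows that under (H4) this count is matched asymptotically by actual evaluations, up to the factor $p/\ln2$.

For nondegenerate functions, Nekrutkin and Tikhomirov [9] obtain a number of steps that grows like the squared logarithm of the accuracy. When the near-optimality dimension is zero, the method of Bartlett, Gabillon and Valko [10] has error $\exp(-ck/\ln k)$, and the Piyavskii–Shubert method converges geometrically [11]. When that dimension is positive, these two bounds become polynomial.

Protasov [12] obtains a geometric rate for convex functions. For evolution strategies, Gissler [13] proves one near minima with nonsingular Hessian, and He [14] under smoothness and the Polyak–Łojasiewicz inequality. The first-order method of Davis and Jiang [15] converges locally at a nearly geometric rate on a class with quadratic growth that includes generic semialgebraic functions. These results cover functions outside (H4), and many have explicit constants, so (1) does not replace them. What (1) adds is a global geometric rate with no regularity condition at the minimum, and a leading constant that depends on $p$ alone.

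The closest approach in optimization is that of Malherbe and Vayatis [16], who learn the ordering induced by $f$ within given classes of orderings. Their general upper bound, under a regularity condition on the level sets, is polynomial. They note a geometric rate when the class consists of the true ordering alone.

Several ideas used above come from other fields. In active learning, Friedman [17] obtains logarithmic label counts for smoothly parametrized classes under nondegeneracy conditions. Balcan, Hanneke and Vaughan [18] allow constants that depend on the target and combine countably many classes. Lemma 3 is in the spirit of Sontag's theorem [19] that finitely many generic experiments identify an analytically parametrized system. Keeping the first unrefuted hypothesis is Gold's identification by enumeration [20]. The mixture $\pi_m$ is a device of universal coding, see Rissanen [21].

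**Stopping criteria.** Under (H4), for $k\ge k_\beta=p\lambda_\beta+C\sqrt{\lambda_\beta}$, the theorem gives
$$P[x^k\notin R_\beta]\le C\exp\bigl(-\kappa\sqrt{k-k_\beta}\,\bigr).$$
This is not a usable stopping rule, because $C$ and $\kappa$ are unknown.

No method can avoid such a dependence on the problem. Cut $Q$ into $N$ equal slabs, and let $f$ be 0 on one of them and 1 elsewhere. Here $p=0$ and $\lambda_{1/2}=\log_2(2N)$. Yet averaging over the slabs shows that every method has $P[T_{1/2}\le k]\le(k+1)/N$ for at least one of them.

The constants of our algorithm also depend on the position of the first true model in the list, and they may be enormous. We make no claim about the cost of the auxiliary operations, or about their computability for arbitrary primitives.

**Rates of convergence.** Since $Z$ has moments of all orders, (1) yields
$$\bigl(E\,T_\beta^{\,l}\bigr)^{1/l}\le p\lambda_\beta+O(\sqrt{\lambda_\beta})\qquad\text{for every fixed }l\ge1 .$$
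Suppose, in addition to (H4), that $f(x)-\alpha\le C|x-x^*|^\gamma$ near an interior point $x^*$ of $S$, with $\gamma>0$. Then an error below $\epsilon$ takes at most $(p/\gamma+o(1))\log_2(1/\epsilon)$ steps. For $f(x)=|x-\theta|^2$ we have $p=n$, in agreement with the linear growth in the dimension observed in [1].

It remains to show that $p$ is the right factor. By a *method* we now mean any instance of the conceptual algorithm in which each evaluated point is a measurable function of a random seed and the earlier values of $f$. It may use the numerical values, and it may be designed for the family below.

Let $n\ge2$ and $S=Q$. Given a continuous function $h$ on $[0,1]$ and a positive increasing function $w$ on $(0,1)$, define
$$f(x)=\begin{cases}x_1&\text{if }|x_2-h(x_1)|<w(x_1),\\ 1&\text{otherwise.}\end{cases}\tag{2}$$
We call the set in the first line the *channel*. If $0<h(0)<1$, then $\alpha=0$.

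**OPTIMALITY THEOREM.** *Let $n\ge2$ and $p\ge1$, and fix any method. In* (a) *and* (b) *take $h(s)=\theta_1+\theta_2s+\dots+\theta_ps^{p-1}$ in* (2), *with $0<\theta_1<1$.*

(a) *Let $w(s)=s^q$ with an integer $q\ge p$. For almost every $\theta$, with probability 1,*
$$\liminf_{\epsilon\downarrow0}T_\epsilon/\lambda_\epsilon\ge p\,(q-p+1)/q .$$

(b) *Let $w(s)=\exp(-\ln^2s)$. For almost every $\theta$, with probability 1, this lower limit is at least $p$.*

(c) *For the $w$ of* (b) *there is a function $h$, analytic near $[0,1]$ and with $0<h(0)<1$, such that $T_\epsilon/\lambda_\epsilon\to\infty$ with probability 1.*

The problems in (a) are semialgebraic with $p$ constants, and $q$ is arbitrary. So the factor $p$ in (1) cannot be lowered, whatever the list of primitives. If exp is a primitive, (b) gives a single family on which our algorithm has $T_\epsilon/\lambda_\epsilon\to p$ for almost every $\theta$, and on which no method does better.

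The problem in (c) is definable from exp and the restricted analytic functions, which form an uncountable tame list [4]. Countability therefore cannot be dropped from the convergence theorem. All these examples are discontinuous, and we do not claim that $p$ is optimal for the subclass of continuous objectives.

An evaluation of (2) returns at most one bit. However, a point of the channel certifies only one value of $h$, so counting bits gives only the factor 1. The next lemma shows that a method cannot advance along the channel without in effect locating all $p$ coefficients.

**LEMMA 6.** *In* (2) *let $h=h_0+H$, where $h_0$ is fixed and $H$ is a polynomial of degree less than $p$. Use as coordinates of $H$ its values at $p$ fixed distinct nodes in $[1/2,1]$, and let $H$ be uniform on a unit cube $\Theta$ parallel to the axes. For every method, $k\ge1$ and $0<\epsilon<1/4$,*
$$P[f(x^k)<\epsilon]\le C_p\,k^{p+2}\,2^{k/p}\,\epsilon^{1-p}\,w(2\epsilon),$$
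*where $C_p$ depends only on $p$.*

PROOF. Fix the seed. By step $k$ the method has evaluated $K=k+1$ points. Cut $(\epsilon,2\epsilon)$ into $K+1$ open intervals of length $d=\epsilon/(K+1)$. For each $H$, one of these intervals contains the first coordinate of none of the $K$ points.

For each interval $(u,u+d)$, consider a modified run in which every point of $Q$ with $x_1<u+d$ is reported to have value 1. Suppose that the real run avoids this interval and finds a value below $\epsilon$. The two runs then agree up to and including the choice of the first channel point with $x_1\le u$. So it suffices to bound, for each $u$, the measure of those $H$ for which the modified run chooses such a point.

The modified run has at most $2^K$ possible sequences of answers. Whether $H$ produces a given sequence is decided by its position relative to at most $2K$ hyperplanes $H(s_i)=\text{const}$, with $s_i\in[u+d,1]$. These hyperplanes cut $\Theta$ into at most $(2K+1)^p$ regions.

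Thus, up to a null set, $\Theta$ is the disjoint union of at most $2^K(2K+1)^p$ open convex sets $G$, on each of which the modified run is fixed. Each $G$ is described by conditions that place finitely many values $H(s_i)$, with $s_i\in[u+d,1]$, in intervals. The conditions defining $\Theta$ are of this kind too.

Fix $G$ and $s\in(0,u]$. We claim that the interval $\{H(s):H\in G\}$ has length
$$\omega\ge(d/3)^{p-1}\,v(G)^{1/p}, \tag{3}$$
where $v$ now denotes volume in $R^p$.

Take two distinct members $H_1\pm F$ of $G$, and factor $F(X)=a\prod_l(X-\zeta_l)$ over the complex numbers. Form $\tilde F$ by replacing every factor with $|\zeta_l-s|<d/2$ by the constant $d/2$. Conjugate roots are treated alike, so $\tilde F$ is real. On $[u+d,1]$ the replaced factors have modulus at least $d/2$, so $|\tilde F|\le|F|$ there. By the form of the conditions describing $G$, it follows that $H_1\pm\tilde F\in G$.

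At $s$, the $l$th factor of $\tilde F$ has modulus $m_l=\max(|s-\zeta_l|,d/2)$. On $[0,1]$, the $l$th factor of $F$ has modulus at most $1+m_l\le3m_l/d$. Therefore
$$\omega\ge2|\tilde F(s)|\ge(d/3)^{p-1}\max_{[0,1]}|2F| .$$
The supremum of the last maximum, over all pairs in $G$, is at least the width of $G$ in each coordinate. It is therefore at least $v(G)^{1/p}$, which proves (3).

For $H$ uniform on $G$, the density of $H(s)$ is at most $p/\omega$. Indeed, the closure of $G$ contains the two cones joining any section $H(s)=\text{const}$ to points where $H(s)$ is least and greatest. So a given point with first coordinate $s$ lies in the channel for a subset of $G$ of measure at most
$$2w(2\epsilon)\,p\,(3/d)^{p-1}\,v(G)^{1-1/p}.$$
By Hölder's inequality, $\sum_Gv(G)^{1-1/p}\le2^{K/p}(2K+1)$. Sum over the $K$ points and the $K+1$ intervals, and then average over the seed. ∎

PROOF OF THE THEOREM. For either choice of $w$, put
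$$\Lambda(\epsilon)=\log_2\bigl(\epsilon^{p-1}/w(2\epsilon)\bigr),\qquad \Lambda_i=\Lambda(2^{-i}).$$
Then $\Lambda_i\ge i-O(1)$ and $\Lambda_{i+1}/\Lambda_i\to1$.

Fix $0<\eta<1$, and apply Lemma 6 with $\epsilon=2^{-i}$ and $k=\lfloor(1-\eta)p\Lambda_i\rfloor$. The resulting probabilities are $O(\Lambda_i^{p+2}2^{-\eta\Lambda_i})$, which is summable. We use the Borel–Cantelli lemma and the monotonicity of $T_\epsilon$, let $\eta\downarrow0$ along a sequence, and cover the space of polynomials by countably many cubes. For each fixed $h_0$ and almost every $H$, this gives, with probability 1,
$$\liminf_{\epsilon\downarrow0}T_\epsilon/\Lambda(\epsilon)\ge p. \tag{4}$$

Suppose that $h$ is Lipschitz and $0<h(0)<1$. For small $\epsilon$, the region $R_\epsilon$ contains a ball centered at $(3\epsilon/4,\,h(3\epsilon/4),\,1/2,\dots,1/2)$ whose radius is a fixed multiple of $w(\epsilon/2)$. Hence
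$$\lambda_\epsilon\le\log_2\bigl(1/w(\epsilon/2)\bigr)+O(1).$$
It follows that $\liminf\Lambda(\epsilon)/\lambda_\epsilon$ is at least $(q-p+1)/q$ in case (a), and at least 1 in case (b). The values of $H$ at the nodes and its coefficients are related by an invertible linear map. So (4), with $h_0=0$, proves (a) and (b).

For (c), let
$$h(s)=\tfrac12+\sum_{i\ge1}\theta_i4^{-i}s^{i-1},$$
with the $\theta_i$ independent and uniform on $[-1,1]$. This function is analytic for $|s|<4$, and $0<h(0)<1$. Given $p$, condition on the $\theta_i$ with $i>p$ and absorb their terms into $h_0$. By (4), almost surely $\liminf T_\epsilon/\lambda_\epsilon\ge p$. This holds for every $p$, so by Fubini's theorem almost every such $h$ has the required property. ∎
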